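# Logarithmic and Minimax Optimal Budget Overrun for Linear Mixture Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent must reach a goal $K$ times in a linear mixture stochastic shortest path (SSP) problem. Its budget per episode would suffice for every candidate model, if it were told which model is true. By how much must it exceed the total budget when it is not told? The regret bound of Di et al. (2023) limits this *overrun* to $\tilde O(dB\sqrt K+d^2B)$, where $d$ is the feature dimension and $B$ bounds the optimal values. For general sets of candidates the first term is unavoidable.

We show that if the candidate parameters form a convex set, such as the set of all valid parameters, the minimax expected overrun is $\Theta(dB\log(KB/c_{\min}))$. Here $c_{\min}$ is the smallest cost, and the rate is tight once $KB/c_{\min}$ exceeds a polynomial in $d$. No gap or slack in the budget is assumed. The algorithm plans in a single model, estimated by a regression whose targets are deliberately too high. It needs no knowledge of $B$, $c_{\min}$, $K$ or the budget. Conversely, every non-convex set can force an overrun of order $\sqrt K$.

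## 1 Introduction

In an SSP, an episode lasts until the agent arrives at a goal state, so a wrong model can make even one episode arbitrarily expensive. In the linear mixture version (Min et al., 2022), the transition kernel is linear in an unknown $\theta^*\in\mathbb R^d$. Di et al. (2023) gave an algorithm, LEVIS$^{++}$, with regret $\tilde O(dB\sqrt K+d^2B)$ and only logarithmic dependence on $1/c_{\min}$.

LEVIS$^{++}$ uses two pieces of prior knowledge. One is a number $B$ that is promised to cover the optimal cost. The other is the set $\mathcal B$ of parameters that define valid kernels. An agent that knows only the features can justify the promise only by checking it on all of $\mathcal B$, and $\mathcal B$ is convex. This suggests a question about the promise itself:

> *If a budget is sufficient in every candidate model, how nearly can the agent keep to it without knowing the model?*

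The known lower bound seems to settle this. The hard instances of Min et al. (2022) all have the same optimal cost, so their $\Omega(dB\sqrt K)$ regret is also an overrun. However, those instances are the vertices of a cube, and their common optimal cost is not a sufficient budget inside the cube. We show that this distinction changes the rate from $\sqrt K$ to $\log K$. Write $T=B/c_{\min}$. Our contributions are the following.

- We give an algorithm, TRACE, whose expected overrun on any convex parameter set is $O(dB\log(dKT))$, for parameters of polynomially bounded norm. More generally, it competes at this rate with any convex upper bound on the optimal cost. It uses only ordinary SSP planning and convex programs.
- We prove a lower bound that matches up to an absolute constant when $KT\ge(64d)^8$. Both $d\log K$ and $d\log T$ are necessary, the latter already in one episode. We also show that convexity is exactly the condition on the parameter set that permits a logarithmic rate.
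- We derive consequences for ordinary regret. On convex sets, TRACE has regret $\tilde O(B(K+d))$. This removes the $d^2B$ term of Di et al. in the range $K\le d^2$ where that term dominates. For large $K$, we determine the trade-off between overrun and regret up to factors of $d$ and logarithms.

**Table 1.** Bounds on the overrun. The earlier bounds are inherited from regret bounds, and the earlier upper bounds hold with high probability.

| Parameter set | Result | Overrun |
|---|---|---|
| Arbitrary | LEVIS$^+$ (Min et al., 2022) | $\tilde O(dB\sqrt{K/c_{\min}})$ |
| Arbitrary | LEVIS$^{++}$ (Di et al., 2023) | $\tilde O(dB\sqrt K+d^2B)$ |
| Vertices of a cube | Lower bound (Min et al., 2022) | $\Omega(dB\sqrt K)$ |
| Any fixed non-convex set | **Lower bound (Theorem 5.5)** | $\Omega(B\sqrt K)$ |
| Convex | **TRACE (Theorem 5.1)** | $O(dB\log(dKT))$ |
| Convex | **Lower bound (Theorem 5.4)** | $\Omega(dB\log(KT))$ |

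**Notation.** For a positive semidefinite matrix $\Sigma$, let $\|x\|_\Sigma^2=x^\top\Sigma x$. The identity matrix is $\mathrm{Id}$, and $\mathbb 1\{\cdot\}$ is an indicator. The letters $C,C_1$ denote absolute constants, which we do not optimize. A tilde over $O$ or $\Omega$ suppresses logarithms.

## 2 Related Work

**Linear Mixture SSP.** Min et al. (2022) introduced the model, building on value-targeted regression (Ayoub et al., 2020). Chen et al. (2022) reduced the dependence on the length of the optimal policy. Di et al. (2023) made it logarithmic, using the moment recursion of Zhang et al. (2021) and the regression weights of Zhou and Gu (2022). Our weights are adapted from the latter. The doubling of a value bound and the cost perturbation follow Tarbouriech et al. (2021).

**Robust MDPs.** The smallest possible overrun is the duality gap of a game between a history-dependent agent and an adversary who fixes one kernel. The gap is zero for state-action rectangular sets (Iyengar, 2005; Nilim and El Ghaoui, 2005). Linear mixture sets are generally not rectangular, and for such sets even robust policy evaluation is NP-hard (Wiesemann et al., 2013).

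The closest work is that of Wang and Si (2026) on average-reward problems. They show that no-regret algorithms are robustly optimal without rectangularity. They also obtain a constant-order "transient value" by sequentially testing a worst-case model. Our criterion fixes $K$ first and then takes the worst kernel. Under it a constant bound is impossible, and convexity, which their results do not use, decides the rate.

**Satisficing and Conservative Learning.** Bounded regret is possible against a known target that is separated from the optimal or suboptimal values (Bubeck et al., 2013; Michel et al., 2023). Logarithmic regret is possible in linear mixture MDPs with an action gap (He et al., 2021). These bounds grow as the separation vanishes, whereas ours involves no separation. Our trade-off theorem adapts arguments of Lattimore (2015) and Wu et al. (2016). The latter assume a known safe action. Here no safe policy need exist, and TRACE takes its place.

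**Biased Estimation.** Kumar and Becker (1982) bias an estimator toward models of low cost to induce exploration. Our bias has the opposite sign. Its analysis uses the potential of the online Newton step (Hazan et al., 2007) with implicit updates (Kulis and Bartlett, 2010).

## 3 Preliminaries

**Linear Mixture SSP.** We have finite state and action sets $\mathcal S$ and $\mathcal A$, an absorbing and cost-free goal $g$, an initial state $s_{\rm init}\ne g$, and a known cost function $c\ge0$. Known features $\phi(s'|s,a)\in\mathbb R^d$ define $\mathbb P_\theta(s'|s,a)=\langle\phi(s'|s,a),\theta\rangle$. For a function $f$ on $\mathcal S$, put
$$\phi_f(s,a)=\sum_{s'}\phi(s'|s,a)f(s'),\qquad \mathbb P_\theta f(s,a)=\langle\phi_f(s,a),\theta\rangle .$$
Let $\mathcal B$ be the set of $\theta$ for which $\mathbb P_\theta$ is a transition kernel with $g$ absorbing. A *family* consists of these data and a known compact set $\mathcal M\subseteq\mathcal B$ that contains the true parameter $\theta^*$.

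**Assumption 3.1.** Every $\theta\in\mathcal M$ has $\|\theta\|_2\le D$, and $\|\phi_f(s,a)\|_2\le1$ for all $(s,a)$ and all $f:\mathcal S\to[0,1]$.

Since $\langle\phi_1(s,a),\theta\rangle=1$, we have $D\ge1$. Di et al. state their assumption with $D=1$. By Cauchy–Schwarz this would force $\theta^*=\phi_1(s,a)$, so we keep $D$ general. It enters only through a logarithm.

**Value Function.** A stationary policy is *proper* under $\theta$ if it reaches $g$ almost surely from every state. Let $V_\theta^*(s)$ be the least expected total cost of a proper policy started at $s$.

**Assumption 3.2.** We have $c(s,a)\ge c_{\min}>0$ for $s\ne g$. Every $\theta\in\mathcal M$ admits a proper policy, and $\|V_\theta^*\|_\infty\le B$.

Unlike in Di et al., the bound $B$ is required on all of $\mathcal M$, but the agent need not know it. Under this assumption there is a proper deterministic optimal policy $\pi_\theta^*$, and
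$$V_\theta^*(s)=c(s,\pi_\theta^*(s))+\mathbb P_\theta V_\theta^*(s,\pi_\theta^*(s)) \tag{1}$$
(Bertsekas and Tsitsiklis, 1991). Throughout,
$$T=B/c_{\min},\qquad \Lambda=\log(2dDKT).$$

**Assumption 3.3.** The set $\mathcal M$ is convex.

Examples are $\mathcal B$ itself when it is bounded, its intersection with a confidence ellipsoid, and the set of mixtures of $d$ known kernels.

**Overrun and Regret.** Let $\mathrm{Cost}_K$ be the total cost of $K$ episodes. The smallest budget per episode that suffices in every known model is $\bar V=\sup_{\theta\in\mathcal M}V_\theta^*(s_{\rm init})$. For an algorithm, possibly randomized, define
$$\mathrm{Over}_K=\sup_{\theta\in\mathcal M}\mathbb E_\theta[\mathrm{Cost}_K]-K\bar V,\qquad \mathrm{Reg}_K=\sup_{\theta\in\mathcal M}\big(\mathbb E_\theta[\mathrm{Cost}_K]-KV_\theta^*(s_{\rm init})\big).$$
Then
$$\mathrm{Over}_K\le\mathrm{Reg}_K\le\mathrm{Over}_K+KB. \tag{2}$$
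We work in expectation because the realized cost can fluctuate by order $B\sqrt K$ even in a known model.

## 4 The Proposed Algorithm

### 4.1 Algorithm Description

TRACE (Tilted Regression And Certainty Equivalence) keeps an estimate $\theta\in\mathcal M$, a matrix $\Sigma\succ0$ and a scale $b$. It splits each episode into *intervals*, during which these are frozen and $\pi_\theta^*$ is played.

Number the steps of an interval $t=1,\dots,\tau$, and let $V=V_\theta^*/b$, which will take values in $[0,1]$. At step $t$, for $i=1,2$, define
$$\begin{aligned}
&m_t=\mathbb P_\theta V(s_t,a_t),\qquad f_{t,1}=V,\qquad f_{t,2}=(V-m_t)^2,\\
&x_{t,i}=\phi_{f_{t,i}}(s_t,a_t),\qquad y_{t,i}=f_{t,i}(s_{t+1}),\qquad v_t=\langle x_{t,2},\theta\rangle,\\
&w_t=\big(\|x_{t,1}\|_{\Sigma^{-1}}^2+\|x_{t,2}\|_{\Sigma^{-1}}^2\big)^{1/2},\qquad \bar w_t=\min\{w_t,1\},\qquad \sigma_t^2=\max\{v_t,w_t,w_t^2\}.
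\end{aligned}\tag{3}$$
Thus $v_t\in[0,1]$ is the variance of the next value in the current model, and $w_t$ measures uncertainty. If $w_t=0$, both features vanish, and every term divided by $\sigma_t^2$ is read as zero.

At the end of the interval, set
$$F=\sum_{t,i}\frac{x_{t,i}x_{t,i}^\top}{\sigma_t^2},\qquad z=\sum_t\mathbb 1\{w_t\le1\}\,x_{t,1},\qquad \Sigma'=\Sigma+F,$$
$$\theta'=\arg\min_{\vartheta\in\mathcal M}\Big\{\frac12\|\vartheta-\theta\|_\Sigma^2+\sum_{t,i}\frac{(\langle x_{t,i},\vartheta\rangle-y_{t,i})^2}{2\sigma_t^2}-\langle z,\vartheta\rangle\Big\}. \tag{4}$$

> **Algorithm 1 (TRACE).**
>
> **Input:** the set $\mathcal M$, its norm bound $D$, and a continuous convex function $U$ on $\mathcal M$.
>
> **Initialize:** any $\theta\in\mathcal M$, $\Sigma\leftarrow D^{-2}\mathrm{Id}$, $b\leftarrow0$.
>
> At the start of each episode:
>
> 1. Set $\theta\leftarrow\arg\min_{\vartheta\in\mathcal M}\{U(\vartheta)+\frac b2\|\vartheta-\theta\|_\Sigma^2\}$.
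>
> Then repeat the following until $g$ is reached:
>
> 2. Compute $V_\theta^*$ and $\pi_\theta^*$.
> 3. If $\|V_\theta^*\|_\infty>b$, *reset*: $b\leftarrow2\|V_\theta^*\|_\infty$ and $\Sigma\leftarrow D^{-2}\mathrm{Id}$.
> 4. Play $\pi_\theta^*$ and record (3). Stop after the first step $\tau$ at which $s_{\tau+1}=g$ or $\sum_{t\le\tau}\bar w_t\ge1$.
> 5. Set $(\theta,\Sigma)\leftarrow(\theta',\Sigma')$.

The function $U$ is a budget that may depend on the model. For a constant budget, Line 1 can be omitted, so the algorithm never needs $\bar V$.

### 4.2 Comparison with LEVIS$^{++}$ (Di et al., 2023)

LEVIS$^{++}$ plans optimistically over a confidence set and runs about $\log T$ regressions on successive powers of the value function. In each episode it pays for the width of its confidence set. These widths sum to order $\sqrt K$.

TRACE plans in one model and uses two moments. It pays only for the *square* of the width, which is what permits a logarithmic total. A better analysis of LEVIS$^{++}$ could not achieve this. By Theorem 5.7, every algorithm with $\tilde O(B\sqrt K)$ regret has $\tilde\Omega(B\sqrt K)$ overrun on a convex family with $d=2$.

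### 4.3 Our Key Techniques

**Tilted Regression.** An interval costs more than predicted by about $\langle z,\theta^*-\theta\rangle$. This is linear in the estimation error, so bounding its absolute value gives $\sqrt K$. We instead put $-\langle z,\vartheta\rangle$ into the objective (4), where the curvature of the squared loss controls its signed sum. Completing the square shows that this raises the target $y_{t,1}$ by $\sigma_t^2$, so the estimator is pessimistic. Convexity lets us constrain the estimate to $\mathcal M$ without harming the potential argument. Inside $\mathcal M$, even a pessimistic model has a plan within budget.

**Variance Control by Summation by Parts.** The tilt $z$ accumulates over an interval of unbounded length. A high-probability bound on the total variance of the interval would cost another logarithm. We instead charge the variance to the increments of the bounded function $2V-V^2$ and sum by parts, in the spirit of Fefferman's martingale inequality (Garsia, 1973). This closes the analysis at the second moment.

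## 5 Main Results

**Theorem 5.1 (Upper bound).** Let Assumptions 3.1–3.3 hold. Let $U$ be continuous and convex, with $V_\theta^*(s_{\rm init})\le U(\theta)\le B$ on $\mathcal M$. For every $K\ge1$ and $\theta^*\in\mathcal M$, TRACE satisfies
$$\mathbb E_{\theta^*}[\mathrm{Cost}_K]\le K\,U(\theta^*)+CdB\Lambda .$$
In particular, with $U$ constant, $\mathrm{Over}_K\le CdB\Lambda$.

**Remark 5.2.** Optimality of the planner is never used. Line 2 may return any policy $\pi$ and any function $V_\theta:\mathcal S\to[0,B]$ with $V_\theta(s_{\rm init})\le U(\theta)$ and $c(s,\pi(s))+\mathbb P_\theta V_\theta(s,\pi(s))\le V_\theta(s)$ for all $s$. So any method that meets a budget in each known model yields an agent that meets it in the unknown model, up to $CdB\Lambda$ in total.

Zero costs can be handled when a bound on the hitting time is available.

**Corollary 5.3 (Known $T_*$).** Replace the condition $c_{\min}>0$ by the following: each $\theta\in\mathcal M$ has an optimal proper policy whose expected time to $g$ is at most $T_*$ from every state. Run TRACE with $B/(KT_*)$ added to all costs outside $g$. Then Theorem 5.1 holds with $T_*$ in place of $T$.

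The next two results show that neither the rate nor the convexity assumption can be improved.

**Theorem 5.4 (Lower bound).** Let $d\ge2$, $B>0$, $T\ge10$ and $K\ge1$. There is a family satisfying Assumptions 3.1–3.3, with $\mathcal M=\mathcal B$ and $D=2\sqrt d$, on which every algorithm has
$$\mathrm{Over}_K\ge\frac{(d-1)B}{96}\max\Big\{\log\Big(1+\frac K{d-1}\Big),\ \Big\lfloor\log_{1024}\frac T{4d^2K}\Big\rfloor\Big\}.$$
If $KT\ge(64d)^8$, the right side is $\Omega(dB\Lambda)$.

Valid parameters lie on a hyperplane that misses the origin. After a linear change of coordinates, any compact parameter set therefore has the form $\{2(1,u):u\in\mathcal U\}$ with $\mathcal U\subseteq[0,1]^{d-1}$.

**Theorem 5.5 (Convexity is necessary).** Let $\mathcal U\subseteq[0,1]^{d-1}$ be compact and not convex. There is $\kappa>0$, depending only on $\mathcal U$, with the following property. For all $B>0$ and $K\ge1$, some family with this parameter set satisfies Assumptions 3.1 and 3.2 with $T=4$ and $D=2\sqrt d$, and forces $\mathrm{Over}_K\ge\kappa B\sqrt K$ on every algorithm.

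We turn to regret, starting with the range in which the bound of Di et al. is of order $d^2B$.

**Corollary 5.6 (Few episodes).** Under Assumptions 3.1–3.3, TRACE with constant $U$ has $\mathrm{Reg}_K\le KB+CdB\Lambda$. For $K\le d^2$, this is $\tilde O(dB\sqrt K)$ with no additive $d^2B$ term. If also $d\ge2$, $D=2\sqrt d$ and $T\ge(64d)^8$, the minimax regret over such families is $\Theta(B(K+d\log T))$.

For large $K$, keeping to the budget and finding the best policy are conflicting aims.

**Theorem 5.7 (Trade-off).**

(a) There is a family with $d=2$ and $T=4$, satisfying Assumptions 3.1–3.3, such that for $1\le\omega\le\sqrt K/120$, every algorithm with $\mathrm{Over}_K\le B\omega$ has $\mathrm{Reg}_K\ge BK/(6400\,\omega)$.

(b) Let Assumptions 3.1–3.3 hold, with $\bar V$ and $B$ known. Suppose a base algorithm satisfies, for each $\theta^*\in\mathcal M$ and with probability at least $1-1/K$,
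$$\mathrm{Cost}_k\le kV_{\theta^*}^*(s_{\rm init})+B(\beta\sqrt k+\beta^2)\quad\text{for all }k\le K,$$
where $\beta>0$. Then for every $\omega\in[2\beta^2,\beta\sqrt K]$, some algorithm has
$$\mathrm{Over}_K\le B\omega+CdB\Lambda,\qquad \mathrm{Reg}_K\le CB(\beta^2K/\omega+d\Lambda).$$

The guarantee of Di et al. has the form required in (b), with $\beta=\tilde O(d)$. Part (a) shows that any algorithm with logarithmic overrun, including TRACE, has nearly linear worst-case regret on some family.

## 6 Proof Sketch

This section states the lemmas behind Theorem 5.1 and describes the hard instances. The appendices contain complete proofs.

### 6.1 Analysis of One Interval

For the analysis, halt the interaction after $n$ steps in total, and close the interval in progress by applying (4). Ties are broken by a fixed rule. All random variables then take finitely many values, and $\tau$ is a bounded stopping time. We let $n\to\infty$ at the end.

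Fix an interval, and condition on the history up to its Line 4. Put $\Delta=\theta^*-\theta$ and
$$e_{t,i}=\langle x_{t,i},\Delta\rangle,\qquad \iota_t=\frac{w_t^2}{\sigma_t^2},\qquad h_t=\frac{e_{t,1}^2+e_{t,2}^2}{\sigma_t^2}.$$
The total width, information and estimation error of the interval are
$$W=\sum_t\bar w_t,\qquad I=\sum_t\iota_t=\operatorname{tr}(\Sigma^{-1}F),\qquad H=\sum_th_t=\|\Delta\|_F^2,$$
where $\|\cdot\|_F$ is the seminorm induced by the matrix $F$. Let $\Phi=\frac12\|\theta^*-\theta\|_\Sigma^2$ and $\Phi'=\frac12\|\theta^*-\theta'\|_{\Sigma'}^2$.

The first lemma bounds the linear error term and leaves a negative multiple of $H$.

**Lemma 6.1.** $\ \mathbb E\langle z,\Delta\rangle\le\mathbb E\big[\Phi-\Phi'+84I+2W^2-H/20\big]$.

The second bounds the squared width, however long the interval is.

**Lemma 6.2.** $\ \mathbb E[W^2]\le\mathbb E[408I+H/80]$.

### 6.2 Cost Decomposition

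When the two lemmas are combined, $H$ cancels. The resulting bound also pays in advance for replanning in the middle of an episode.

**Lemma 6.3.**
$$\mathbb E\Big[\sum_{t\le\tau}c(s_t,a_t)+b\,\mathbb 1\{W\ge1\}\Big]\le V_\theta^*(s_1)+b\,\mathbb E[\Phi-\Phi'+1716I].$$

The potentials telescope across intervals, and the information terms have a logarithmic sum.

**Lemma 6.4.** If the intervals from one reset up to the next reset, or up to the end of the run, contain $N$ steps, their values of $I$ sum to at most $4d\log(1+DN)$.

### 6.3 The Hard Instances

Both instances for Theorem 5.4 use $d-1$ coins of unknown bias. In the first, each episode charges the squared error of a guess of one bias, which gives $d\log K$.

In the second, a guess is checked against samples of geometrically growing size, and each failed check costs a toll. The tolerance, measured in standard deviations, widens for as long as a guess survives. An informed agent therefore pays $O(1)$ tolls for *every* vector of biases, as Assumption 3.2 requires. An uninformed agent fails at least half of its roughly $d\log T$ checks.

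## 7 Conclusions

On a convex set of linear mixture SSPs, not knowing the model adds only $O(dB\Lambda)$ to the budget required for $K$ episodes. This is optimal for $KT\ge(64d)^8$, and no non-convex set admits such a guarantee for all features. We have not determined the exact overrun for smaller $KT$, or the optimal dependence on $d$ in the trade-off with regret.

## A Notations and Elementary Facts

Within an interval, $\mathbb E_t$ denotes expectation given the history through $(s_t,a_t)$. That history determines the event $\{t\le\tau\}$ and every quantity in (3) except $y_{t,1}$ and $y_{t,2}$. We have
$$\mathbb E_t[y_{t,1}]=m_t+e_{t,1},\qquad \mathbb E_t[y_{t,2}]=v_t+e_{t,2},\qquad |e_{t,i}|\le1. \tag{5}$$
From (1), we use only that
$$0\le c(s_t,a_t)/b\le V(s_t)-m_t. \tag{6}$$
The weights satisfy
$$\bar w_t^2\le\iota_t\le\bar w_t\le\sigma_t^2,\qquad \bar w_t\le\iota_t+\sqrt{\iota_tv_t},\qquad \sigma_t^2\le v_t+\iota_t\ \text{ if }w_t\le1. \tag{7}$$
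To check this, consider three cases.

- If $w_t\ge1$, then $\sigma_t^2=w_t^2$ and $\iota_t=1$.
- If $v_t\le w_t<1$, then $\sigma_t^2=\iota_t=w_t$.
- If $w_t<v_t$, then $\sigma_t^2=v_t\le1$ and $w_t=\sqrt{\iota_tv_t}$.

Let $W_t=\sum_{r\le t}\bar w_r$. The stopping rule gives $W_{t-1}<1$ for $t\le\tau$. Hence $I\le W\le2$, and so $F\preceq2\Sigma$. The triangle inequality gives $\|z\|_{\Sigma^{-1}}\le W$.

## B Proof of Theorem 5.1 and Corollary 5.3

**Proof of Theorem 5.1.** Consider the run halted after $n$ steps. Let $Y_n$ be its cost and $N_n$ its number of steps. Index its intervals by $j$, and track the nonnegative potential
$$\mathcal P=\frac b2\|\theta^*-\theta\|_\Sigma^2,$$
which starts at zero. It changes in three places.

*Line 1.* The objective is $b$-strongly convex in $\|\cdot\|_\Sigma$, and $\mathcal M$ is convex. Comparing its minimizer $\theta^+$ with $\theta^*$ gives
$$U(\theta^+)\le U(\theta^*)+\mathcal P_{\rm before}-\mathcal P_{\rm after}. \tag{8}$$

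*Line 3.* The first interval begins with a reset. Each reset more than doubles $b$, and $b\le2B$ always. So the values given to $b$ at resets sum to at most $4B$. Just after a reset, $\mathcal P\le\frac b2D^{-2}(2D)^2=2b$. Resets therefore raise $\mathcal P$ by at most $8B$ in total.

*Line 5.* The potential decreases by $b_j(\Phi_j-\Phi_j')$.

Next we bound the starting value $V^*_{\theta_j}(s_{j,1})$ in Lemma 6.3. If interval $j$ opens an episode, this value is at most $U(\theta_j)$, and (8) applies. Otherwise interval $j-1$ ended with $W_{j-1}\ge1$. In that case, if there is no reset at $j$, the value is at most $b_{j-1}$, which is covered by the indicator term for interval $j-1$. If there is a reset, the value is at most $b_j/2$, and these terms total at most $2B$.

Now sum Lemma 6.3 over intervals, take expectations and telescope $\mathcal P$. At most $K$ episodes are opened and $U(\theta^*)\ge0$, so
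$$\mathbb EY_n\le KU(\theta^*)+10B+1716\,\mathbb E\sum_jb_jI_j .$$
Lemma 6.4 and the bound on the reset values give $\sum_jb_jI_j\le16dB\log(1+DN_n)$. Also $N_n\le Y_n/c_{\min}$. With $x=\mathbb EY_n/B<\infty$, Jensen's inequality yields
$$x\le KU(\theta^*)/B+10+C_1d\log(1+DTx). \tag{9}$$

Let $M=2C_1d$. Since $1+DTx\le(1+DTM)(1+x/M)$, the last term of (9) is at most $C_1d\log(1+DTM)+x/2$. Using $U\le B$, we get $x\le2K+20+M^2DT$. Hence $\log(1+DTx)=O(\Lambda)$, and (9) gives
$$\mathbb EY_n\le KU(\theta^*)+CdB\Lambda .$$
Monotone convergence as $n\to\infty$ proves the bound. Since the expected cost is finite and $c_{\min}>0$, every episode ends almost surely. Taking $U\equiv\bar V$ gives the last claim. ∎

**Proof of Corollary 5.3.** The perturbation raises the value of the original optimal policy by at most $B/K$. So the perturbed family satisfies Assumption 3.2 with value bound $2B$ and with $T=2KT_*$, and $U+B/K$ is an admissible budget for it. Adding a constant to $U$ does not change the algorithm. The true cost is at most the perturbed cost, so Theorem 5.1 gives the claim. ∎

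## C Proof of the Technical Lemmas

**Proof of Lemma 6.1.** Let
$$\xi_{t,i}=y_{t,i}-\langle x_{t,i},\theta^*\rangle,\qquad \eta_t=\sigma_t^{-2}\sum_ix_{t,i}\xi_{t,i},\qquad \eta=\sum_{t\le\tau}\eta_t .$$
Put $\Delta'=\theta^*-\theta'$ and $\delta=\theta'-\theta$, so that $\Delta=\delta+\Delta'$. The gradient of the objective (4) at $\theta'$ is $\Sigma\delta-F\Delta'-\eta-z$. As $\mathcal M$ is convex and contains $\theta^*$,
$$\langle\Sigma\delta-F\Delta'-\eta-z,\ \Delta'\rangle\ge0 .$$
Substituting $2\langle\Sigma\delta,\Delta'\rangle=\|\Delta\|_\Sigma^2-\|\Delta'\|_\Sigma^2-\|\delta\|_\Sigma^2$ gives
$$\langle\eta+z,\Delta\rangle\le\Phi-\Phi'-\tfrac12\|\delta\|_\Sigma^2-\tfrac12\|\Delta'\|_F^2+\langle\eta+z,\delta\rangle .$$
The last term is at most $\frac14\|\delta\|_\Sigma^2+2\|\eta\|_{\Sigma^{-1}}^2+2W^2$. By $F\preceq2\Sigma$ and the inequality $(p+q)^2\le10(p^2/8+q^2/2)$,
$$\tfrac14\|\delta\|_\Sigma^2+\tfrac12\|\Delta'\|_F^2\ge\tfrac18\|\delta\|_F^2+\tfrac12\|\Delta'\|_F^2\ge\tfrac1{10}H .$$
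Therefore
$$\langle\eta+z,\Delta\rangle\le\Phi-\Phi'-H/10+2\|\eta\|_{\Sigma^{-1}}^2+2W^2. \tag{10}$$

The $\eta_t$ are martingale differences, and $\Delta$ and $\Sigma$ are fixed during the interval. Hence
$$\mathbb E\langle\eta,\Delta\rangle=0,\qquad \mathbb E\|\eta\|_{\Sigma^{-1}}^2=\mathbb E\sum_{t\le\tau}\|\eta_t\|_{\Sigma^{-1}}^2 .$$
A variance is at most the second moment about any point, so $\mathbb E_t\xi_{t,1}^2\le\mathbb E_t(y_{t,1}-m_t)^2=\mathbb E_ty_{t,2}$. Also $\mathbb E_t\xi_{t,2}^2\le\mathbb E_ty_{t,2}^2\le\mathbb E_ty_{t,2}$. By Cauchy–Schwarz, (5) and $\iota_t\le\sigma_t^2$,
$$\mathbb E_t\|\eta_t\|_{\Sigma^{-1}}^2\le\frac{w_t^2}{\sigma_t^4}\cdot2(v_t+|e_{t,2}|)\le2\iota_t+\frac{2\iota_t\sqrt{h_t}}{\sigma_t}\le2\iota_t+2\sqrt{\iota_th_t}.$$
Since $4\sqrt{\iota_th_t}\le80\iota_t+h_t/20$, we obtain $2\,\mathbb E\|\eta\|_{\Sigma^{-1}}^2\le\mathbb E[84I+H/20]$. Taking expectations in (10) proves the lemma. ∎

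**Proof of Lemma 6.2.** Let $\psi(x)=2x-x^2$, which increases from $0$ to $1$ on $[0,1]$, and write $\psi_t=\psi(V(s_t))$. Expanding around $m_t$,
$$\psi_{t+1}=\psi(m_t)+2(1-m_t)(y_{t,1}-m_t)-y_{t,2}.$$
By (6), $\psi(m_t)\le\psi_t$. With (5), this gives
$$v_t\le\mathbb E_t[\psi_t-\psi_{t+1}]+2|e_{t,1}|+|e_{t,2}| .$$
Moreover $2|e_{t,1}|+|e_{t,2}|\le\sqrt{5\sigma_t^2h_t}\le\frac12\sigma_t^2+\frac52h_t$. If $w_t\le1$, then $\sigma_t^2\le v_t+\iota_t$, and rearranging gives
$$v_t\le2\,\mathbb E_t[\psi_t-\psi_{t+1}]+4\iota_t+5h_t. \tag{11}$$
If $w_t>1$, then $\iota_t=1$ and the right side of (11) is at least $2$. So (11) always holds.

Let $q_t=W_{t-1}^2$, with $q_0=q_1=0$. For $t\le\tau$, these numbers are nondecreasing, at most $1$, and determined before $s_{t+1}$ is drawn. On every path,
$$\sum_{t\le\tau}q_t(\psi_t-\psi_{t+1})=\sum_{t\le\tau}(q_t-q_{t-1})\psi_t-q_\tau\psi_{\tau+1}\le q_\tau\le W^2 .$$
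Multiply (11) by $q_t$ and sum. For $Z=\sum_{t\le\tau}q_tv_t$, this gives
$$\mathbb EZ\le\mathbb E[2W^2+4I+5H]. \tag{12}$$

In the other direction, (7) gives
$$W^2=\sum_{t\le\tau}(2W_{t-1}\bar w_t+\bar w_t^2)\le\sum_{t\le\tau}\big(3\iota_t+2\sqrt{\iota_tq_tv_t}\big)\le405I+Z/402 .$$
Together with (12), this yields
$$400\,\mathbb EW^2\le(405\cdot402+4)\,\mathbb EI+5\,\mathbb EH,$$
which implies the claim. ∎

**Proof of Lemma 6.3.** By (5) and (6),
$$c(s_t,a_t)/b\le\mathbb E_t[V(s_t)-V(s_{t+1})]+e_{t,1}.$$
Only the last step of the interval can have $w_t>1$, and then $W\ge1$. Hence $\sum_te_{t,1}\le\langle z,\Delta\rangle+\mathbb 1\{W\ge1\}$. Since $V\ge0$ and $\mathbb 1\{W\ge1\}\le W^2$, the left side of the lemma is at most
$$V_\theta^*(s_1)+b\,\mathbb E[\langle z,\Delta\rangle+2W^2].$$
By Lemma 6.1, the last expectation is at most $\mathbb E[\Phi-\Phi'+84I+4W^2-H/20]$. By Lemma 6.2, this is at most $\mathbb E[\Phi-\Phi'+1716I]$. ∎

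**Proof of Lemma 6.4.** Since $I=\operatorname{tr}(\Sigma^{-1}F)\le2$,
$$I\le2\log(1+I)\le2\log(\det\Sigma'/\det\Sigma).$$
Let $\lambda$ be the largest eigenvalue of $\Sigma$, and let $\chi_t^2=\sum_i\|x_{t,i}\|_2^2\le2$. Then $\sigma_t^2\ge w_t\ge\chi_t/\sqrt\lambda$, so $\operatorname{tr}F\le\tau\sqrt{2\lambda}$. The largest eigenvalue of $\Sigma'$ is thus at most $(\sqrt\lambda+\tau)^2$.

Starting from $D^{-2}\mathrm{Id}$, all eigenvalues are at most $(D^{-1}+N)^2$ after $N$ steps. The determinant has therefore grown by a factor of at most $(1+DN)^{2d}$. Summing the first display over the intervals proves the lemma. ∎

## D Proof of the Lower Bounds and the Trade-off

### D.1 Toll Problems

Let $m=d-1$ and $u\in[0,1]^m$. In a *toll problem*, every episode has exactly $N$ steps, and each state carries a nonnegative toll. Each transition either has a known law or is a coin flip between two successors. The probability of heads is $p_0+\langle p,u\rangle\in[0,1]$, where $p_0\in[0,1]$ and $\|p\|_2\le1$ may depend on the state and action.

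**Lemma D.1.** Suppose $N\le T/2$, and the optimal expected toll is at most $2$ from every state for every $u$. Then the toll problem defines a family satisfying Assumptions 3.1 and 3.2, with $\theta=2(1,u)$ and $D=2\sqrt d$. Its overrun and regret are $B/4$ times those measured in tolls.

*Proof.* For a known law $P$, take $\phi(s'|s,a)=\frac12(P(s'),0)$. For a coin, give the successors the features $\frac12(p_0,p)$ and $\frac12(1-p_0,-p)$. Then $\|\phi_f\|_2\le\sqrt2/2$ for $f$ with values in $[0,1]$.

Outside $g$, set $c=B/T+(B/4)\cdot\text{toll}$. Optimal values are at most $BN/T+B/2\le B$. The term $B/T$ contributes the same amount to every episode, so it cancels in both overrun and regret. ∎

If costs must lie in $[c_{\min},1]$ and $c_{\min}\le1/2$, replace each state of cost $x>1$ by a path of $\lceil x\rceil$ states of equal cost. From here on, costs in toll problems are measured in tolls.

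### D.2 Proof of Theorem 5.4

In both instances, $u$ ranges over $[0,1]^m$ and coin $i$ has bias $u_i$. Every coin is used, so $\mathcal M=\mathcal B$. We draw $u$ uniformly from the cube and condition on the algorithm's internal randomness.

**First instance.** An episode has five steps. The environment draws $i$ uniformly from $\{1,\dots,m\}$. The agent then picks $a\in\{0,\frac1{4K},\dots,1\}$. Coin $i$ is flipped twice, giving $X_1,X_2\in\{0,1\}$. Finally the agent pays
$$1+(X_1-a)(X_2-a)\in[0,2].$$
The mean toll is $1+(u_i-a)^2$, so $\bar V\le1+(8K)^{-2}$.

Under a uniform prior, the least mean squared error after $\nu$ flips is $1/(6(\nu+2))$. In episode $k$, the number of earlier flips of the selected coin is independent of $u$ and has mean $2(k-1)/m$. By Jensen's inequality, the overrun is at least
$$\sum_{k=1}^K\frac1{12(1+(k-1)/m)}-\frac1{64K}\ \ge\ \frac m{12}\log\Big(1+\frac Km\Big)-\frac1{64}\ \ge\ \frac m{24}\log\Big(1+\frac Km\Big). \tag{13}$$
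The last step uses $m\log(1+K/m)\ge\log2$.

**Second instance.** Let $Q=1024$ and $L=\lfloor\log_Q(T/(4d^2K))\rfloor$. We may assume $L\ge1$. Put
$$n_l=mKQ^l,\qquad \gamma_1=\sqrt{mK},\qquad \gamma_r=1\ \text{ for }r>1 .$$
An episode consists of blocks $i=1,\dots,m$. Block $i$ consists of rounds $l=1,\dots,L$, each with three parts.

1. The agent picks $a_l\in\{0,1/n_L,\dots,1\}$. This becomes the *standing guess* if $l=1$ or if round $l-1$ was failed. Otherwise it is ignored.
2. Coin $i$ is flipped $n_l$ times, giving $X_l$ heads.
3. Suppose the standing guess was made in round $r$. The round is passed if
$$|X_l-a_rn_l|\le2\gamma_r(l-r+1)\sqrt{n_l}. \tag{14}$$
Otherwise it is failed, and the toll is $1$.

The state records the position in this schedule, the standing guess and its round, the current count of heads, and the last verdict. The episode length is $N=m\sum_l(n_l+2)\le2mn_L\le T/2$.

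*An informed agent.* Fix any $u$, and always pick a grid point nearest to $u_i$. Then $\mathbb E(X_l-a_rn_l)^2\le n_l/4+1/4\le n_l/2$. By Markov's inequality, a guess made in round $r$ ever fails with conditional probability at most
$$\sum_{k\ge1}\frac1{8\gamma_r^2k^2}\le\frac1{4\gamma_r^2}.$$

From any state, the current standing guess fails at most once. Each later guess in the block fails with probability at most $1/4$. So the rest of the block costs at most $1+\frac14+\frac1{16}+\dots=\frac43$. A block that has not yet started costs at most $\frac1{4mK}\cdot\frac43$. Hence the optimal toll is at most $5/3$ from every state, so Lemma D.1 applies, and $\bar V\le1/(3K)$.

*An uninformed agent.* Consider block $i$ of the first episode, and condition on the flips in earlier blocks. They are independent of $u_i$. The action $a_r$ is then a function of the string $\zeta$ of flips in this block before round $r$. Its length $\nu_r$ satisfies $\nu_1=0$ and $\nu_r\le2n_{r-1}$.

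Fix $l\ge r$, and let $J(\zeta)$ be the set of values of $X_l$ that satisfy (14). It has at most $5\gamma_r(l-r+1)\sqrt{n_l}$ elements. Write $P_x$ for the law of flips with bias $x$, and let $S_\nu=\sum_{\zeta\in\{0,1\}^\nu}\max_xP_x(\zeta)$. Since $\int_0^1P_x(X_l=k)\,dx=1/(n_l+1)$ for each $k\in\{0,\dots,n_l\}$, the probability of (14) is
$$\sum_\zeta\int_0^1P_x(\zeta)\,P_x(X_l\in J(\zeta))\,dx\ \le\ \frac{5S_{\nu_r}\gamma_r(l-r+1)}{\sqrt{n_l}} .$$

We have $S_{\nu_r}\gamma_r\le3\sqrt{n_{r-1}}$. For $r=1$ this holds because $S_0=1$ and $\gamma_1=\sqrt{n_0}$. For $r>1$ it follows from Lemma E.1. A union bound over $r\le l$ now shows that round $l$ is passed with probability at most
$$15\sum_{k\ge1}k\,32^{-k}=\frac{480}{961}<\frac12 .$$
So the first episode costs at least $mL/2$ on average. Later tolls are nonnegative, and the overrun is at least
$$mL/2-1/3\ge mL/6. \tag{15}$$

**Conclusion.** Choose the instance with the larger bound. Then (13), (15) and Lemma D.1 give the displayed inequality of the theorem.

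Now let $Y=KT\ge(64d)^8$. If $K\ge Y^{1/4}$, then $K/m\ge Y^{1/8}$. Otherwise
$$\frac T{4d^2K}\ge\frac{Y^{1/2}}{4d^2}\ge1024\,Y^{1/4},$$
so $L\ge\frac14\log_QY$. In both cases the bound is $\Omega(dB\log Y)=\Omega(dB\Lambda)$. ∎

### D.3 Proof of Theorem 5.5

This and the remaining toll problems have $N=2$. The agent picks an action, one coin is flipped, and heads costs a toll of $1$.

Choose $\bar u\in\operatorname{conv}(\mathcal U)\setminus\mathcal U$, and a finitely supported prior on $\mathcal U$ with mean $\bar u$. Let
$$r=\min_{u\in\mathcal U}\|u-\bar u\|_\infty\in(0,1],\qquad \epsilon=\frac r{6\sqrt K}.$$
The actions are the pairs $a=(i,\pm)$. Put $\ell_a(u)=\pm(u_i-\bar u_i)\in[-1,1]$, and let heads have probability $\frac12+\epsilon\ell_a(u)$. Then $\bar V\le\frac12-\epsilon r$.

Under $\bar u$, every coin is fair. By Lemma E.2, the laws of the whole interaction under $u$ and $\bar u$ are within $\epsilon\sqrt{2K}$ in total variation. So the action $a_k$ in episode $k$ satisfies
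$$\mathbb E_u\ell_{a_k}(u)\ge\mathbb E_{\bar u}\ell_{a_k}(u)-2\epsilon\sqrt{2K}\ge\mathbb E_{\bar u}\ell_{a_k}(u)-r/2 .$$
The first term on the right is affine in $u$ and vanishes at $\bar u$, so its prior mean is zero. The average overrun is therefore at least $K\epsilon r/2=r^2\sqrt K/12$. Lemma D.1 gives the theorem with $\kappa=r^2/48$. ∎

### D.4 Proof of Corollary 5.6

The upper bound follows from (2) and Theorem 5.1, and $K\le d\sqrt K$ when $K\le d^2$. For $T\ge(64d)^8$ we have $\Lambda=\Theta(\log T)$, so (2) and Theorem 5.4 give the lower bound $\Omega(dB\log T)$.

It remains to prove $\Omega(KB)$. We use the standard hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24). For $a\in\{\pm1\}^m$ and $u\in[0,1]^m$, let heads have probability
$$\frac12+\frac1{8m}\sum_ia_i(2u_i-1)\in\Big[\frac38,\frac58\Big].$$
Draw $u$ uniformly from $\{0,1\}^m$. Changing one coordinate of $u$ changes this probability by $1/(4m)$. Since $K\le4m^2$, Lemma E.2 bounds the total variation between neighboring vertices by $\sqrt{8/15}<3/4$.

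In each episode, each $a_i$ therefore has the wrong sign with probability at least $1/8$, and a wrong sign costs $1/(4m)$. The regret is at least $K/32$ tolls. ∎

### D.5 Proof of Theorem 5.7

**(a)** Let $m=1$. A safe action gives heads with probability $1/2$, and a risky action gives heads with probability $u\in[0,1]$. Thus $\bar V=1/2$. Put $\epsilon=1/(800\omega)$ and $u_\pm=\frac12\pm\epsilon$. Let $\nu$ be the number of risky plays.

The overrun is at most $4\omega$ tolls, so
$$\mathbb E_{u_+}\nu\le4\omega/\epsilon=3200\omega^2\le K/4 .$$
By Lemma E.2, the divergence from the law under $u_+$ to the law under $u_-$ is at most $17\epsilon^2\,\mathbb E_{u_+}\nu\le0.085$. Their total variation is then at most $1/4$, and $\mathbb E_{u_-}\nu\le K/2$. The regret under $u_-$ is at least $\epsilon K/2$ tolls, which is $BK/(6400\,\omega)$ by Lemma D.1.

**(b)** Follow the base algorithm until, in some episode $k$, its next action would raise the total cost above $k\bar V+B\omega$. At that moment, switch. Finish the episode with TRACE started from the current state, using the budget $B$. Then run a fresh copy of TRACE for the remaining episodes.

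By Theorem 5.1, the conditional expected cost after a switch is at most $B+(K-k)\bar V+2CdB\Lambda$. Without a switch, the total cost is at most $K\bar V+B\omega$. This proves the bound on the overrun, after enlarging $C$.

For the regret, let $\Gamma=\bar V-V_{\theta^*}^*(s_{\rm init})$. If $\Gamma\le B\beta^2/\omega$, the regret at $\theta^*$ is at most $KB\beta^2/\omega+\mathrm{Over}_K$. Otherwise, for every $k$,
$$B(\beta\sqrt k+\beta^2)\le k\Gamma+\frac{B^2\beta^2}{4\Gamma}+B\beta^2\le k\Gamma+B\omega .$$
So no switch occurs on the event where the base algorithm's guarantee holds. The complementary event has probability at most $1/K$, and by the previous paragraph it contributes $O(B+B\omega+dB\Lambda)$ to the expected cost. The regret is then $O(B(\beta\sqrt K+\beta^2+\omega+d\Lambda))$.

In the stated range of $\omega$, each of $\beta\sqrt K$, $\beta^2$ and $\omega$ is at most $\beta^2K/\omega$. This proves the claim in both cases. ∎

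## E Auxiliary Lemmas

**Lemma E.1** (Krichevsky–Trofimov bound; Willems et al., 1995). For $\nu\ge1$, there is a probability distribution $P_{\rm KT}$ on $\{0,1\}^\nu$ such that $P_x(\zeta)\le2\sqrt\nu\,P_{\rm KT}(\zeta)$ for all $\zeta$ and all $x\in[0,1]$. Consequently $S_\nu\le2\sqrt\nu$.

**Lemma E.2** (Lattimore and Szepesvári, 2020, Chapters 14–15). For a fixed algorithm, the Kullback–Leibler divergence between the laws of the interaction in two bandit environments equals the expected sum, under the first, of the divergences of the observations. Total variation is at most $\sqrt{\mathrm{KL}/2}$. For Bernoulli laws, $\mathrm{KL}(p\,\|\,q)\le(p-q)^2/(q(1-q))$.
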